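# Buyback Problem with Gross Substitutes Valuations: The Exact Competitive Ratio for Every Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the buyback problem in which at most $m$ elements can be held, each cancellation costs $c$, and every feasible set is worth at least $\ell$ per element. The best known deterministic competitive ratio for gross substitutes valuations equals the ratio for linear valuations, and grows linearly in $c/\ell$. Its matching lower bound, however, has $m=1$. We determine the optimal deterministic ratio for all $m,c,\ell$, assuming that these parameters are known to the algorithm. The known ratio is optimal for every $m$ if and only if $c\le \ell/2$. In general, the limit of the optimal ratio as $m\to\infty$ grows only logarithmically in $c/\ell$. We also determine the optimal ratio for linear valuations, and show that it is strictly smaller whenever $m\ge2$. As $c/\ell\to\infty$, the ratio for gross substitutes valuations comes within $o(1)$ of that for all monotone submodular valuations, provided that all sets of arrived elements can be evaluated.

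*Keywords:* buyback problem, gross substitutes valuation, discrete concave function, competitive ratio, matroid union

## 1. Introduction

In the buyback problem, an online algorithm selects elements under a constraint and may cancel earlier selections at a cost. Fukuda, Shioura, and Tokuyama [9] showed that the competitive ratio known for linear valuations can also be achieved for gross substitutes valuations under a cardinality constraint. This ratio is tight because of instances in which only one element can be held. On such instances every valuation is linear, so they say nothing about the effect of nonlinearity. In this paper, we ask what the optimal ratio is when $m$ elements can be held, and whether nonlinearity then has a price.

### 1.1. Model and Known Results

The elements of an unknown finite set $N$ arrive one at a time. We may think of them as applicants to a company. The algorithm holds a set $B$, which must always belong to a family $\mathcal F\subseteq 2^N$. It accepts or rejects each element on arrival, and may cancel a held element at cost $c>0$. Rejected and canceled elements are lost. If the algorithm ends with $B$ after $t$ cancellations, then its payoff is $v(B)-ct$, where $v$ is a valuation with $v(\emptyset)=0$.

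Let $B^*$ maximize $v$ on $\mathcal F$. The algorithm has *competitive ratio* $r$ if $v(B^*)\le r\,(v(B)-ct)$ for all instances. All algorithms in this paper are deterministic, and access $v$ by value queries on sets of elements that have already arrived. Our main concern is the cardinality constraint
$$\mathcal F_m=\{X\subseteq N\mid |X|\le m\}.$$

We assume that
$$v(X)\ge \ell|X|\qquad(X\in\mathcal F),\tag{1.1}$$
$$v(X+i)-v(X)\ge b\qquad(i\notin X,\ X+i\in\mathcal F),\tag{1.2}$$
where $\ell>0$ and $0\le b\le \ell$. The numbers $m,c,\ell,b$ are known in advance, and we put $\gamma=c/\ell$.

For $b=0$, condition (1.2) is monotonicity, and we obtain the model of [9]. The case $b=\ell$ covers the main example of [9]. There the company has $m$ jobs, applicant $i$ yields profit $q(i,j)$ in job $j$, and $v(X)$ is the largest total profit of an assignment of $X$ to distinct jobs. This *assignment valuation* satisfies (1.2) with $b=\ell$ if all profits are at least $\ell$.

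Gross substitutes (GS) valuations restricted to $\mathcal F_m$, as well as assignment valuations, are M$^\natural$-concave functions; see Section 2. Let $r^*>1$ be the root of $(r-1)^2/r=\gamma$. Note that $r^*>\gamma+1$.

**Theorem 1.1** ([9, 11]). *If $\mathcal F$ is the family of independent sets of a matroid and $v$ is a monotone M$^\natural$-concave function on $\mathcal F$ satisfying* (1.1), *then the ratio $r^*$ is achievable. No smaller ratio is achievable for $\mathcal F_1$.*

### 1.2. Our Results

#### 1.2.1. GS Valuations under a Cardinality Constraint

For $r\ge1$, define numbers $f_s$ and $p_s$ by $f_0=0$ and
$$p_s=\frac{(r-1)f_s+bs}{m},\qquad f_{s+1}=f_s+\max\{\ell,p_s\}.\tag{1.3}$$
Let $r_m=r_m(\ell,c,b)>1$ be the root of
$$\frac{(r-1)^2}{r}\cdot\frac{f_m}{m}=c.\tag{1.4}$$
The root exists and is unique, since the left-hand side is continuous and strictly increases from $0$ to $\infty$. For $b=0$, the equation reads
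$$\frac{(r-1)^2}{r}\max_{1\le k\le m}\frac km\Big(1+\frac{r-1}{m}\Big)^{m-k}=\gamma .\tag{1.5}$$

**Theorem 1.2.** *Let $\mathcal F=\mathcal F_m$, and consider valuations satisfying* (1.1) *and* (1.2).

(i) *The ratio $r_m$ is achievable for M$^\natural$-concave valuations on $\mathcal F_m$, and hence for GS valuations.*

(ii) *No smaller ratio is achievable for GS valuations. This holds even if they agree on $\mathcal F_m$ with assignment valuations whose profits are at least $b$, and all sets of arrived elements, feasible or not, can be evaluated. For $b=\ell$, it holds even if the profits $q(i,\cdot)$ are revealed when $i$ arrives.*

The theorem identifies exactly when the known ratio can be improved.

**Corollary 1.3.** *We have $r_1=r^*$ and $r_m\le r^*$. For $m\ge2$, the equality $r_m=r^*$ holds if and only if*
$$\gamma\le\frac{m^2}{(m-1)(2m-1)}\quad\text{when } b=0,\qquad\qquad \gamma\le\frac1{m(m-1)}\quad\text{when } b=\ell .$$
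*For fixed $m$, we have $r_m=(1+o(1))\,m\gamma^{1/m}$ as $\gamma\to\infty$.*

Thus, in the model of [9], additional capacity is useless if $c\le\ell/2$. When cancellation is expensive, a second position already lowers the ratio from about $\gamma$ to about $2\sqrt\gamma$.

#### 1.2.2. Discrete Concave Valuations on Matroid Unions

The *$m$-fold union* of a matroid $M$ is the matroid whose independent sets are the unions of $m$ independent sets of $M$. Examples are $\mathcal F_m$, partition matroids whose capacities are multiples of $m$, and transversal matroids in which each job has $m$ identical positions. For $b=\ell$, our result extends to all such matroids, whatever their rank.

**Theorem 1.4.** *Let $\mathcal F$ be the $m$-fold union of a matroid $M$, where $M$ is given by an independence oracle on the arrived elements. For M$^\natural$-concave valuations on $\mathcal F$ satisfying* (1.2) *with $b=\ell$, the ratio $r_m(\ell,c,\ell)$ is achievable. This is the best possible ratio for this class of instances.*

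#### 1.2.3. Comparison with Linear and Submodular Valuations

For $x>1$, define
$$\beta=\Big(\sum_{j=1}^m x^{-j}\Big)^{-1},\qquad \theta_j=\max\{\ell,\ \beta(\theta_1+\dots+\theta_{j-1})\}\quad(1\le j\le m).$$
Choose $x$ so that
$$(x-1)\sum_{j=1}^m(1-x^{-j})\,\theta_j=c,\tag{1.6}$$
and put $r_m^{\rm lin}=m\beta$. Again the left-hand side is continuous and strictly increases from $0$ to $\infty$.

**Theorem 1.5.** *For $\mathcal F_m$ and linear valuations with weights at least $\ell$, the optimal competitive ratio is $r_m^{\rm lin}$. If $m\ge2$, then $r_m^{\rm lin}<r_m$ for all $\ell,c,b$.*

Hence nonlinearity has a price as soon as it can occur. When cancellation is expensive, GS valuations already incur almost the whole price of submodularity.

**Theorem 1.6.** *Let $m\ge2$ and $r=r_m(\ell,c,0)$. Suppose that $\gamma\ge108r$, which holds whenever $\gamma\ge10^5$. Consider $\mathcal F_m$ and monotone submodular valuations on $2^N$ satisfying* (1.1), *where all sets of arrived elements can be evaluated. Then the optimal competitive ratio lies between $r$ and $r+108r/\gamma$. The difference is $O(\gamma^{-1/2})$ uniformly in $m$.*

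The ratios have simple limits for large capacity.

**Proposition 1.7.** *Fix $\ell$ and $c$, and let $m\to\infty$.*

(i) *For $b=0$, the limit of $r_m$ is $r^*$ if $\gamma\le1/2$. Otherwise it is the root $r>2$ of $(1-1/r)e^{r-2}=\gamma$.*

(ii) *For $b=\ell$, the limit of $r_m$ is the root $r>1$ of $(r-1)^2/r=\ln(1+\gamma)$.*

(iii) *The limit of $r_m^{\rm lin}$ is $\sigma/(1-e^{-\sigma})$, where $\sigma>0$ satisfies $\sigma-1+e^{-\sigma}=\ln(1+\gamma)$.*

As $\gamma\to\infty$, the first two limits are $\ln\gamma+2+o(1)$, and the third is $\ln\gamma+1+o(1)$. The following table shows the optimal ratios for $\gamma=100$. Theorem 1.1 gives $101.99$ for every entry.

| | linear | GS, $b=\ell$ | GS, $b=0$ |
|---|---|---|---|
| $m=1$ | 101.99 | 101.99 | 101.99 |
| $m=2$ | 19.29 | 20.07 | 20.53 |
| $m\to\infty$ | 5.63 | 6.46 | 6.77 |

### 1.3. Related Work

The buyback problem was introduced by Babaioff et al. [2] and Constantin et al. [5], with a cancellation cost proportional to the weight. For that cost, Ashwinkumar and Kleinberg [1] found the optimal randomized ratio on matroids. Ekbatani et al. [6] found optimal ratios for fractional and deterministic integral matching, where accepted vertices cannot be reassigned. For a fixed cancellation cost, the closest results are those in Theorem 1.1, due to Kawase et al. [11] for linear valuations and to Fukuda et al. [9] for M$^\natural$-concave valuations. We know of no earlier determination of the ratio as a function of $m$ in this model.

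Several ingredients of our algorithms come from problems without cancellation costs. Thresholds that rise as capacity is used are standard in $k$-search [12] and online knapsack [18]; see Tan et al. [17] for exact ratios with linear values and convex production costs. Exponentially weighted averages of held weights, which we use in Section 6, go back to Feldman et al. [7], and a related device appears in [6].

Submodular maximization with free cancellation was studied by Buchbinder et al. [3] and Chan et al. [4]. Measuring gains against all elements ever accepted follows [4], and our invariant (6.3) is modeled on their acceptance rule. The levels in Section 3 are an integral form of the principal partition of a matroid. Its fractional form is used for online assignment by Hathcock et al. [10].

## 2. M$^\natural$-concave Functions and Matroid Unions

Let $\mathcal F$ be the family of independent sets of a matroid. A function $u:\mathcal F\to\mathbb R$, extended by $-\infty$ outside $\mathcal F$, is *M$^\natural$-concave* [14, 15] if, for all $Y,X\in\mathcal F$ and $i\in Y\setminus X$,
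$$u(Y)+u(X)\le\max\Big\{u(Y-i)+u(X+i),\ \max_{j\in X\setminus Y}\big[u(Y-i+j)+u(X+i-j)\big]\Big\}.\tag{2.1}$$
Adding a linear function preserves (2.1). A function on $2^N$ is a GS valuation if and only if it is M$^\natural$-concave [8]. In that case it is submodular, and its restriction to $\mathcal F_m$ is M$^\natural$-concave; see [9, Section 2].

Let $u$ be monotone and M$^\natural$-concave on $\mathcal F$, and define
$$\hat u(S)=\max\{u(X)\mid X\subseteq S,\ X\in\mathcal F\}.$$
An *optimal base* of $S$ is a maximal independent subset $B$ of $S$ with $u(B)=\hat u(S)$. For $i\notin S$, put $B^i=B+i$ if $B+i\in\mathcal F$. Otherwise, let $B^i$ maximize $u$ among the sets $B+i-j$ with $j\in B+i$. In both cases $u(B^i)\ge u(B)$. The next lemma is a form of the standard greedy property of M$^\natural$-concave functions (cf. [9, Proposition 3.1]).

**Lemma 2.1.** *Let $B$ be an optimal base of $S$, and let $i\notin S$. Then $B^i$ is an optimal base of $S+i$, and*
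$$\hat u(T+i)-\hat u(T)\le u(B^i)-u(B)\qquad(S\subseteq T\subseteq N-i).$$

*Proof.* Let $Y$ attain $\hat u(T+i)$. If $i\notin Y$, then the left-hand side is zero. Otherwise, (2.1) gives $Y',B'\in\mathcal F$ with $u(Y)+u(B)\le u(Y')+u(B')$, where $Y'\subseteq T$ and $B'$ has the form $B+i$ or $B+i-j$. We have $u(Y')\le\hat u(T)$. We also have $u(B')\le u(B^i)$, using monotonicity if $B+i\in\mathcal F$. This proves the inequality. Taking $T=S$ gives $u(B^i)=\hat u(S+i)$, and $B^i$ is a maximal independent subset of $S+i$ by construction. $\square$

Now let $M$ be a matroid with rank function $\rho$ and closure operator $\mathrm{cl}$. By the matroid union theorem [16, Chapter 42], its $j$-fold union has rank function
$$\rho_j(S)=\min_{T\subseteq S}\big(|S\setminus T|+j\rho(T)\big).\tag{2.2}$$
In particular, $\rho_0=0$. For fixed $S$ and $j\ge1$, the minimizers in (2.2) are closed under union, by submodularity. Let $T_j$ be the largest minimizer, and put $n_j=\rho_j(S)-\rho_{j-1}(S)$. We need the following standard facts.

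**Lemma 2.2.**

(i) $T_1\supseteq T_2\supseteq\cdots$.

(ii) *For $i\notin S$, we have $\rho_j(S+i)=\rho_j(S)$ if and only if $i\in\mathrm{cl}(T_j)$.*

(iii) $n_1\ge n_2\ge\cdots\ge0$, *and* $\rho(T_j)\le n_j$.

*Proof.* Put $h_j(T)=j\rho(T)-|T|$. Submodularity and monotonicity of $\rho$ give
$$h_j(T_j\cup T_{j+1})-h_j(T_j)\le h_j(T_{j+1})-h_j(T_j\cap T_{j+1})\le h_{j+1}(T_{j+1})-h_{j+1}(T_j\cap T_{j+1})\le0 .$$
Hence $T_j\cup T_{j+1}$ minimizes $h_j$, which proves (i).

By (2.2), $\rho_j(S+i)$ is the smaller of $\rho_j(S)+1$ and $\min_{T\subseteq S}(|S\setminus T|+j\rho(T+i))$. It equals $\rho_j(S)$ exactly when some minimizer for $S$ spans $i$. This proves (ii).

Finally, (2.2) is nondecreasing and concave in $j$, and substituting $T_j$ into it gives $\rho_{j-1}(S)\le\rho_j(S)-\rho(T_j)$. This proves (iii). $\square$

## 3. Our Online Algorithm

We use one algorithm for Theorems 1.2(i) and 1.4. Let $r=r_m$, and put $u(X)=v(X)-b|X|$. This function is monotone and M$^\natural$-concave. Define thresholds
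$$\tau_s=p_s-b=\frac{(r-1)f_s-b(m-s)}m\quad(0\le s\le m),\qquad \lambda=\tau_m .\tag{3.1}$$
They increase with $s$, and $\tau_0\le0<\lambda$. By (1.4),
$$m\lambda=(r-1)f_m,\qquad (r-1)\lambda=rc.\tag{3.2}$$
Since $p_s$ is increasing, $p_s<\ell$ implies $f_{s+1}=\ell(s+1)$. Together with $f_s\ge\ell s$, this gives
$$f_{s+1}=\max\{\ell(s+1),\ f_s+p_s\}.\tag{3.3}$$
For $b=0$, solving (3.3) yields the form (1.5).

The algorithm stores the set $S$ of all elements ever accepted. The *level* of an arriving element $i$ is
$$L_i=\max\{j\in\{0,\dots,m\}\mid\rho_j(S+i)=\rho_j(S)\}.$$
For $\mathcal F_m$ we take $M$ to be uniform of rank one, so that $L_i=\min\{|S|,m\}$ is simply the number of elements held.

**Algorithm Threshold**

**Step 0:** Set $S=B=\emptyset$.

**Step 1:** When $i$ arrives, compute $L_i$, $B^i$, and $\delta_i=u(B^i)-u(B)$.

- If $\delta_i\ge\tau_{L_i}$, then accept $i$, and replace $S$ by $S+i$ and $B$ by $B^i$.
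- Otherwise, reject $i$.

**Step 2:** Output $B$.

By Lemma 2.1, $B$ is always an optimal base of $S$. Hence $B+i\in\mathcal F$ if and only if $L_i<m$. An acceptance below level $m$ causes no cancellation. An acceptance at level $m$ causes exactly one, and increases both $u(B)$ and $v(B)$ by at least $\lambda$. Each arrival needs $O(|B|+1)$ value queries, all on feasible sets.

## 4. Analysis of the Algorithm

In this section, $S$ and $B$ denote the final sets, and $t$ is the number of cancellations.

### 4.1. Bounding the Optimal Value

**Lemma 4.1.** *We have $u(B^*)\le u(B)+\sum_{i\in B^*\setminus S}\tau_{L_i}$. Every rejected element $i$ satisfies $\tau_{L_i}>0$.*

*Proof.* A rejected element satisfies $0\le\delta_i<\tau_{L_i}$. Add the elements of $B^*\setminus S$ to $S$ one at a time. By Lemma 2.1, applied to the sets stored when $i$ arrived, adding $i$ increases $\hat u$ by at most $\delta_i$. The claim follows from $u(B^*)\le\hat u(S\cup B^*)$ and $\hat u(S)=u(B)$. $\square$

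### 4.2. Proof of Theorem 1.2(i)

Let $s=|B|$. We first show that
$$v(B)\ge f_s+\lambda t.\tag{4.1}$$
Suppose that the algorithm holds $k<m$ elements of total value at least $f_k$, and accepts another. The new value is at least $f_k+\tau_k+b=f_k+p_k$. It is also at least $\ell(k+1)$ by (1.1), and hence at least $f_{k+1}$ by (3.3). Each acceptance after the $m$-th adds at least $\lambda$. This proves (4.1).

If $\tau_s\le0$, then $s<m$ and no element was rejected or canceled, so $B=N$ is optimal. Otherwise, since all levels are at most $s$, Lemma 4.1 and (3.1) give
$$v(B^*)\le u(B)+m\tau_s+bm=v(B)+b(m-s)+m\tau_s=v(B)+(r-1)f_s .$$
By (4.1) and (3.2),
$$r\,(v(B)-ct)-v(B^*)\ge(r-1)(v(B)-f_s)-rct\ge\big((r-1)\lambda-rc\big)t=0.\qquad\square$$

### 4.3. Proof of Theorem 1.4

Here $b=\ell$. Write $\tau_j^+=\max\{\tau_j,0\}$. By (1.3),
$$f_s=\ell s+\sum_{j=1}^s\tau_{j-1}^+ .\tag{4.2}$$
Let $T_j$ and $n_j$ refer to the final set $S$. By Lemma 2.2(i) and (ii), an acceptance at level $L<m$ raises $\rho_j$ exactly for those $j\le m$ with $j>L$. Among $n_1,\dots,n_m$, it therefore raises only $n_{L+1}$, by one. An acceptance at level $m$ changes none of them. Hence
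$$|B|=\sum_{j=1}^m n_j,\qquad u(B)\ge\sum_{j=1}^m n_j\tau_{j-1}^++\lambda t.\tag{4.3}$$

Let $i$ be a rejected element with $L_i\ge j\ge1$. The set stored at its arrival spans $i$ in the $j$-fold union, and so does $S$. Thus $i\in\mathrm{cl}(T_j)$. Since $B^*$ is a union of $m$ independent sets of $M$, it has at most $m\rho(T_j)\le mn_j$ elements in $\mathrm{cl}(T_j)$. Lemma 4.1 now gives
$$u(B^*)\le u(B)+m\sum_{j=1}^m n_j(\tau_j^+-\tau_{j-1}^+).\tag{4.4}$$
Let $k\in\{1,\dots,m\}$ be the least index with $\tau_k>0$. All rejected elements lie in $\mathrm{cl}(T_k)$, so
$$|B^*|\le|S\setminus T_k|+m\rho(T_k)=\rho_k(S)+(m-k)\rho(T_k)\le\sum_{j=1}^k n_j+(m-k)n_k.\tag{4.5}$$

Combine (4.3)–(4.5) with $v(X)=u(X)+\ell|X|$ and (3.2). We find that $r(v(B)-ct)-v(B^*)$ is at least
$$H(n)=\sum_{j=1}^m n_j\Big((r-1)\tau_{j-1}^++r\ell-m(\tau_j^+-\tau_{j-1}^+)\Big)-\ell\Big(\sum_{j=1}^k n_j+(m-k)n_k\Big).$$
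The function $H$ is linear, and $n_1\ge\dots\ge n_m\ge0$. It therefore suffices to check $H\ge0$ on the vectors consisting of $s$ ones followed by zeros. For $s<k$, the value is $(r-1)\ell s\ge0$. For $s\ge k$, by (4.2) and (3.1), the value is
$$(r-1)(f_s-\ell s)+r\ell s-m\tau_s-\ell m=0.$$
This proves the upper bound. The class contains $\mathcal F_m$, so optimality follows from Theorem 1.2(ii). $\square$

## 5. Lower Bound

We prove Theorem 1.2(ii), keeping the notation of Section 3.

The adversary repeatedly offers an improved applicant for each of $m$ jobs. The difficulty is that (1.1) also applies to sets of rejected applicants for the same job. These applicants must retain some value when they are hired together, whereas an accepted applicant should lose as much value as possible once it is superseded. We achieve both by splitting the value of each applicant into an additive part and a job-specific part. The split is chosen after the decision, in a way that no earlier query can detect.

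### 5.1. The Adversary

Put $d=\max\{b,\ell-\lambda\}\in[0,\ell]$, and define
$$g_k=f_k-f_{k-1}-d\quad(1\le k\le m),\qquad g_k=\lambda\quad(k>m).$$
We have $g_m\le\max\{\ell-d,\ p_m-b\}=\lambda$. Hence
$$0\le\ell-d=g_1\le g_2\le\cdots.\tag{5.1}$$

Each element $i$ will receive a job $j(i)\in\{1,\dots,m\}$ and numbers $\alpha_i,y_i\ge0$. The valuation is
$$v(X)=\sum_{i\in X}\alpha_i+\sum_{j=1}^m\max\{y_i\mid i\in X,\ j(i)=j\},\tag{5.2}$$
where an empty maximum is zero. This is the sum of a linear function and unit-demand functions on disjoint sets, so it is a GS valuation (see [13]).

On $\mathcal F_m$, the function $v$ equals the assignment valuation with $q(i,j(i))=\alpha_i+y_i$ and $q(i,j)=\alpha_i$ for $j\ne j(i)$. Indeed, an optimal assignment gives each job to an applicant attaining its maximum in (5.2), and places the remaining applicants in unused jobs.

The adversary keeps a height $h_j$ for each job, initially zero. In round $k=1,2,\dots$, it considers $j=1,\dots,m$ in turn, and presents a new element $i$ with $j(i)=j$ and $\alpha_i+y_i=d+h_j+g_k$.

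- If $i$ is accepted, it sets $\alpha_i=d$ and $y_i=h_j+g_k$. It then increases $h_j$ by $g_k$ and starts the next round.
- If $i$ is rejected, it sets $\alpha_i=\ell$ and $y_i=h_j+g_k-(\ell-d)$.

The input ends if all $m$ elements of a round are rejected. Otherwise it ends after a sufficiently large number of rounds.

**Lemma 5.1.** *When $i$ is presented, the values of all sets of arrived elements are independent of the decision on $i$. The final valuation satisfies* (1.1) *and* (1.2).

*Proof.* Let $i$ be presented for job $j$ in round $k$. Earlier accepted elements of this job have $y$-value at most $h_j$. Heights never decrease, so (5.1) shows that every earlier element of this job has $y$-value at most $h_j+g_k-(\ell-d)$. Under either decision, therefore, $i$ attains the maximum for job $j$ in every set of arrived elements containing $i$. The value of such a set depends on $(\alpha_i,y_i)$ only through $\alpha_i+y_i$, which is fixed in advance.

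Condition (1.2) follows from $\alpha_i\ge d\ge b$. For (1.1), each rejected element of $X$ contributes $\alpha_i=\ell$. Suppose that $X$ contains $\nu\ge1$ accepted elements of job $j$. By (5.1), the latest of them has $y$-value at least $\nu(\ell-d)$. These elements and the maximum for job $j$ thus contribute at least $\nu d+\nu(\ell-d)=\nu\ell$. $\square$

If $b=\ell$, then $d=\ell$ and the two choices of $(\alpha_i,y_i)$ coincide. In that case the profits can be revealed on arrival.

### 5.2. Proof of Theorem 1.2(ii)

Suppose that the algorithm accepts $k$ elements in total. Put $s=\min\{k,m\}$, $t=k-s$, and
$$G=\sum_j h_j=g_1+\dots+g_k=f_s-ds+\lambda t .$$
The algorithm holds at most $s$ elements and has canceled at least $t$. Its payoff is at most
$$P=ds+G-ct=f_s+(\lambda-c)t.$$
By (3.2), $rP=rf_s+\lambda t$.

Assume first that all elements of round $k+1$ are rejected. They form a feasible set of value $Q=G+m(d+g_{k+1})>0$. We show that $Q\ge rP$ in each of three cases.

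- If $k\ge m$, then $Q=f_m+\lambda t+m\lambda=rf_m+\lambda t$.
- If $k<m$ and $d=b$, then $Q\ge f_k-bk+mp_k=rf_k$.
- If $k<m$ and $d=\ell-\lambda$, then $Q\ge f_k-dk+m\ell\ge f_k+m\lambda\ge rf_k$.

Assume next that the algorithm accepts an element in every round. The latest accepted elements of the jobs form a feasible set of value at least $G$. As $k\to\infty$, we have $G/P\to\lambda/(\lambda-c)=r$. Hence no ratio smaller than $r$ is achievable. $\square$

## 6. Linear and Submodular Valuations

Both proofs in this section use the function
$$W(z_1,\dots,z_m)=\sum_{j=1}^m x^{-j}z_j+\frac c{x-1},$$
where $x>1$. Expanding $xW(z)$ gives
$$W(z_2,\dots,z_m,g)-W(z)=(x-1)W(z)+x^{-m}g-z_1-c.\tag{6.1}$$

### 6.1. Proof of Theorem 1.5

Let $x,\beta,\theta_1,\dots,\theta_m$ satisfy (1.6), and put $r=m\beta>1$. Note that $x-1=\beta(1-x^{-m})$. Extend the sequence by
$$\theta_{s+1}=\beta W_s,\qquad W_s=W(\theta_{s-m+1},\dots,\theta_s)\qquad(s\ge m).$$
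Let $P_s$ be the sum of the last $\min\{s,m\}$ terms of $\theta_1,\dots,\theta_s$, minus $c(s-m)^+$.

Equation (1.6) says that $W_m=P_m$. By (6.1), $W_{s+1}-W_s=\theta_{s+1}-\theta_{s-m+1}-c$. Hence $W_s=P_s$ for all $s\ge m$.

Since $m\beta>1$, we have $\theta_1\le\dots\le\theta_{m+1}$. Each later increment of the sequence is a convex combination of the preceding $m$ increments, so all increments are nonnegative and bounded. It follows that
$$\theta_{s+1}=\max\{\ell,\beta P_s\}\qquad(s\ge0).$$
Moreover $\theta_s\to\infty$, since $P_s>0$ implies $m\theta_s>c(s-m)$.

*Upper bound.* Let $w$ be the weight vector. After $s$ acceptances, accept an element if its weight is at least $\theta_{s+1}$. Keep the $m$ heaviest accepted elements. If the new element would itself be dropped, then we count it as accepted but reject it, which only saves $c$.

Let $s$ be the final count and put $\theta=\theta_{s+1}$. If $\theta>\beta P_s$, then $s<m$ and $\theta=\ell$, so all elements are held. Otherwise $m\theta=rP_s$. Put $D=\sum_{i\in B}(w(i)-\theta)^+$. All elements heavier than $\theta$ were counted as accepted, so $w(B^*)\le m\theta+D$. The $k$-th heaviest element of $B$ has weight at least $\theta_{s-k+1}$, and this threshold is at most $\theta$. Hence the payoff is at least $P_s+D$, which proves the ratio $r$.

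*Lower bound.* In round $s+1$, present up to $m$ elements of weight $\theta_{s+1}$, and start the next round as soon as one is accepted. After $s$ acceptances the payoff is at most $P_s$. If all $m$ elements of round $s+1$ are rejected, then stop; the optimum is at least $m\theta_{s+1}\ge rP_s$. If this never happens, then after $s\ge m$ rounds the optimum is at least
$$m\theta_{s-m+1}=rP_s\cdot\frac{\theta_{s-m+1}}{\theta_{s+1}},$$
and the last factor tends to one.

*Strict inequality.* Evaluate (1.3) at the present $r$. Since $bs\le f_s$, we have $p_s\le\beta f_s$, and induction gives $f_m\le P_m$. The sequences $1-x^{-j}$ and $\theta_j$ $(1\le j\le m)$ are nondecreasing, and the first has mean $1-1/r$. Chebyshev's sum inequality gives
$$\sum_{j=1}^m(1-x^{-j})\theta_j\ge(1-1/r)P_m .$$
For $m\ge2$, we also have $x-1=\beta(1-x^{-m})>\beta(1-1/r)=(r-1)/m$. Thus (1.6) implies $c>(r-1)^2f_m/(mr)$, that is, $r<r_m$. $\square$

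### 6.2. Proof of Theorem 1.6

The lower bound follows from Theorem 1.2(ii). For the upper bound, put
$$R=r+\frac{108r}{\gamma},\qquad a=1+\frac{R-1}m,\qquad\beta=\frac Rm,\qquad x=a-2\beta a^{-m}.$$

Let $S$ again be the set of all accepted elements. An arriving element receives the weight $w(i)=v(S+i)-v(S)$, and is accepted if $w(i)$ is at least the current threshold $\theta$. If $m$ elements are already held, then a lightest one is canceled. We have $v(S)=w(S)$, and submodularity gives $v(B)\ge w(B)$.

While $|S|<m$, we use $\theta=(a-1)v(S)$. When $|S|\ge m$, let $z_1\le\dots\le z_m$ be the held weights. The next lemma is proved in Appendix B, together with the numerical assertions of the theorem.

**Lemma 6.1.** *We have $x>1$ and $\beta x^{-m}\le a-x$. At the moment when $|S|=m$,*
$$(a-1)v(S)\ge\beta W(z).\tag{6.2}$$

Let $E\ge0$ be the difference of the two sides of (6.2). From that moment on, we use $\theta=\beta W(z)+E$. Since $\beta\ge a-1$,
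$$\beta\sum_{j=1}^m x^{-j}=\frac{\beta-\beta x^{-m}}{x-1}\ge\frac{\beta-a+x}{x-1}\ge1 .$$
Therefore every accepted weight $g$ satisfies $g\ge\beta W(z)\ge z_1$. No coordinate of the sorted vector decreases, so $\theta$ is nondecreasing throughout the algorithm.

We claim that, after $t$ cancellations,
$$m\theta\le R\,(w(B)-ct)-w(S).\tag{6.3}$$
Equality holds while $|S|\le m$. Consider a later acceptance of weight $g$. Sorting a vector in increasing order does not increase $W$. By (6.1) and Lemma 6.1, the increase of $\theta$ is thus at most
$$(x-1)\beta W(z)+\beta x^{-m}g-\beta(z_1+c)\le(a-1)g-\beta(z_1+c)=\frac{R(g-z_1-c)-g}{m}.$$
This proves (6.3).

Every rejected element has marginal value less than the final $\theta$ with respect to the final $S$. Hence
$$v(B^*)\le v(S)+m\theta\le R\,(v(B)-ct).\qquad\square$$

## 7. Concluding Remarks

Our algorithms use the value $\ell$. It is remarked in [9, Section 5] that the ratio $r^*$ can be obtained without advance knowledge of $\ell$. For M$^\natural$-concave valuations on general matroids, that remark does not hold. We prove the following in Appendix C; it does not affect Theorem 1.1.

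**Proposition 7.1.** *No deterministic algorithm that is given only $c$ achieves, on every monotone M$^\natural$-concave instance, the ratio $r^*$ corresponding to $\ell=\min\{v(X)/|X|\mid\emptyset\ne X\in\mathcal F\}$. This holds already for partition matroids of rank at most two.*

We have not determined the optimal ratio for $m$-fold unions when $b<\ell$. In that case (1.1) allows a valuable element in one part of the matroid to compensate for small marginal values elsewhere, and the proof in Section 4.3 does not apply. Also, the adversary in Section 5 reacts to the decisions of the algorithm, so it gives no lower bound for randomized algorithms against an oblivious adversary.

## Appendix A. Proofs of Corollary 1.3 and Proposition 1.7

By (1.3), $f_m\ge m\ell$, with equality if and only if $(m-1)((r-1)\ell+b)\le m\ell$. Hence $r_m\le r^*$, with equality exactly when $r^*$ satisfies this condition. For $m\ge2$, the condition is $r^*\le(2m-1)/(m-1)$ if $b=0$, and $r^*\le m/(m-1)$ if $b=\ell$. Substitution into $\gamma=(r^*-1)^2/r^*$ gives the stated bounds. For fixed $m$ and $r\to\infty$, we have $f_m\sim\ell(r/m)^{m-1}$, so (1.4) gives $(r_m/m)^m\sim\gamma$. This proves Corollary 1.3.

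For Proposition 1.7, we use that pointwise convergence of increasing functions to a continuous, strictly increasing function implies convergence of the roots.

Fix $r>1$. The numbers $f_s/(m\ell)$ form the Euler scheme with step $1/m$ for the Lipschitz equation
$$\varphi'(\xi)=\max\{1,\ (r-1)\varphi(\xi)+(b/\ell)\xi\},\qquad\varphi(0)=0 .$$
Hence $f_m/(m\ell)\to\varphi(1)$. For $b=0$, we have $\varphi(1)=1$ if $r\le2$, and $\varphi(1)=e^{r-2}/(r-1)$ otherwise. For $b=\ell$, we have $\varphi(\xi)=\xi$ up to $\xi=1/r$, and solving the linear equation beyond that point gives
$$\varphi(1)=\frac{r}{(r-1)^2}\big(e^{(r-1)^2/r}-1\big).$$
Substitution into (1.4) proves (i) and (ii).

For (iii), put $x=e^{\sigma/m}$. Then $m\beta\to r=\sigma/(1-e^{-\sigma})$, locally uniformly in $\sigma>0$. The same Euler argument gives $\theta_{\lceil m\xi\rceil}/\ell\to\max\{1,e^{r\xi-1}\}$ uniformly on $(0,1]$. The left-hand side of (1.6), divided by $\ell$, therefore tends to
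$$\sigma\int_0^1(1-e^{-\sigma\xi})\max\{1,e^{r\xi-1}\}\,d\xi=e^{\sigma-\sigma/r}-1=e^{\sigma-1+e^{-\sigma}}-1 .$$
Here we split the integral at $1/r$ and used $r-\sigma=re^{-\sigma}$. $\square$

## Appendix B. Proof of Lemma 6.1

Let $\Gamma(r)$ denote the left-hand side of (1.5), and put $a_0=1+(r-1)/m$. Since $k(a_0-1)\le a_0^k$, we have
$$\gamma=\Gamma(r)\le a_0^m\le e^{r-1}.$$
In particular, $r>3$ whenever $\gamma\ge108$. Then $ka_0^{-k}$ decreases for integers $k\ge m/2$. Hence the maximum in (1.5) is attained at some $k$ with $m-k\ge\lfloor m/2\rfloor\ge m/3$.

Substituting $k=\lceil m/2\rceil$ and using Bernoulli's inequality gives $\gamma\ge(r-1)^2/6$, that is, $r\le1+\sqrt{6\gamma}$. This shows that $\gamma\ge10^5$ implies $\gamma\ge108r$, and that $r/\gamma=O(\gamma^{-1/2})$ uniformly in $m\ge2$.

Now assume $\gamma\ge108r$, so that $3<R\le2r$. Put $\varepsilon=18r/(\gamma a_0)\le1/6$. Using the maximizing index $k$ for $r$, we obtain
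$$\Gamma(R)\ge\gamma\Big(\frac a{a_0}\Big)^{m-k}\ge\gamma\Big(1+\frac{R-r}{3a_0}\Big)=\gamma(1+2\varepsilon).\tag{B.1}$$

Put $\eta=a^{-m}\le1/\gamma$. Then $R\eta\le1/54$, so $x^m\ge a^m(1-2R\eta)\ge a^m/2$. It follows that $\beta x^{-m}\le2\beta\eta=a-x$. Since $\beta\le\frac32(a-1)$, we also have
$$x-1\ge(a-1)(1-3\eta)>0 .\tag{B.2}$$

It remains to prove (6.2). Let $V_j$ be the value of the first $j$ accepted elements, and put $V=V_m$. We have $V_j\ge\max\{\ell j,\ aV_{j-1}\}$. Hence
$$\frac{(a-1)^2V}{\beta}\ge\ell\,\Gamma(R),\qquad V_j\le a^{j-m}V\le x^{j-m}V .\tag{B.3}$$
The rearrangement inequality and summation by parts give
$$\sum_{j=1}^m x^{-j}z_j\le\sum_{j=1}^m x^{-j}(V_j-V_{j-1})=x^{-m}V+\Big(1-\frac1x\Big)\sum_{j<m}x^{-j}V_j\le x^{-m}V\Big(1+\frac{R-1}a\Big)\le\frac{4\eta RV}a,$$
where the last step uses $a\le R$. After multiplication by $\beta$, this is at most $6(a-1)\eta RV/a$. By (B.2), it therefore suffices to show that
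$$\frac{(a-1)^2V}{\beta}\Big(1-\frac{6\eta R}a\Big)(1-3\eta)\ge c .$$
The product of the last two factors is at least $1-9\eta R/a\ge1-\varepsilon$. By (B.1) and (B.3), the left-hand side is at least $c(1+2\varepsilon)(1-\varepsilon)\ge c$. $\square$

## Appendix C. Proof of Proposition 7.1

By scaling, let $c=1$. There are two classes of elements, and a feasible set contains at most one element of each. Put $v(X)=420+w(X)$ for nonempty feasible $X$, where $w\ge0$. This is a monotone laminar concave function, so it is M$^\natural$-concave [14, Section 6.3].

The first element of each class will have weight $0$. While only the first class has appeared, $\ell=420$ and $r^*=21/20$. Afterwards, $\ell=210$ and $r^*=15/14$.

Present an element of the first class with weight $0$. The algorithm must accept it. Then present one with weight $20$.

*Case 1: the second element is accepted.* Continue in the first class, raising the weight by $20.96$ each time, and stop at the first rejection. After $j$ further acceptances, the payoff is at most $439+19.96j$. Its product with $21/20$ is at most $460.95+20.958j$. If the next element is rejected, then the optimum is $460.96+20.96j$, which is larger. If no element is rejected, then the optimum $440+20.96j$ is larger for sufficiently large $j$.

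*Case 2: the second element is rejected.* Present elements of the second class with weights $0,14,28,\dots$, and stop at the first rejection of a positive weight. When the weight $14j$ has appeared, the optimum is $440+14j$. If this element is rejected, then the payoff is at most
$$420+14(j-1)-(j-2)=408+13j,$$
and $\frac{15}{14}(408+13j)<440+14j$. If no positive weight is rejected, then the payoff is at most $421+13j$, and $\frac{15}{14}(421+13j)<440+14j$ for sufficiently large $j$.

In each case the ratio exceeds $r^*$. $\square$
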